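# The Price of Mapping Data to the Group: Sharp Limits for Rank-Based Post-hoc p-Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koning [2024] builds post-hoc p-values from likelihood ratios on the sample space, on the orbits, or on the group. The last construction depends on a free choice of orbit representatives, which for exchangeability is a choice of ranks. We determine how much expected log e-value is lost under the best choice, in the $k$-sample Gaussian location model with random allocation and known means.

If the means are fixed and span $d$ dimensions, the loss is of order $n^{1-2/d}$ for $d\ge3$. For $d=2$ it is $(A/8\pi+o(1))\log n$, where $A$ is a Fisher–Rao area. For any three non-collinear means the constant is exactly $1/4$. In the same models, an orbit independent statistic that does not map to the group has bounded loss. With equally likely groups, orthogonal means of fixed length, $k\to\infty$ and $k\log n=o(n)$, the loss per observation is given by a distortion-rate function. All first-order evidence is then lost once $k/\log n\to\infty$.

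*Keywords:* inversion kernel, multivariate ranks, e-values, post-hoc valid inference, optimal matching.

## 1 Introduction

Suppose that $n$ units are allocated at random to $k$ groups. We record their labels $Y^n$ and outcomes $X^n$, and wish to test

$$H_0: X^n \text{ is exchangeable given } Y^n.$$

Against a simple alternative, Koning [2024] divides the density of the data by its average over all permutations. This gives a log-optimal e-value $L$, and $1/L$ is a post-hoc p-value.

His Section 5.3 offers another route. An *orbit selector* puts the unordered outcomes in some order, and the *inversion kernel* returns the permutation that carries this order to the observed one. That permutation is a vector of ranks. It is uniform under $H_0$ and has its own likelihood ratio $L^{\rm rank}$.

Orderings by a score, by a depth or by optimal transport to a grid are all orbit selectors. We allow any selector, including one designed with knowledge of the alternative and the allocation, and study

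$$\Delta_n=\inf_{\text{selectors}}\big(\mathbb E\log L-\mathbb E\log L^{\rm rank}\big).$$

The expectations are under the alternative and include the allocation. Every e-value computed from an inversion kernel and the labels loses at least $\Delta_n$.

### 1.1 Methodological contributions

Our main result concerns three Gaussian groups with identity covariance and non-collinear means:

$$\Delta_n=\big(\tfrac14+o(1)\big)\log n .$$

In geometric mean, the best rank-based post-hoc p-value is therefore $n^{1/4+o(1)}$ times the optimal one. The exponent depends on neither the means nor the allocation probabilities. It remains a lower bound for every three-sample alternative whose two log likelihood ratios have a continuous positive density on the plane.

For fixed Gaussian means spanning $d\ge3$ dimensions, $\Delta_n$ has order $n^{1-2/d}$. With orthogonal means and a growing number of groups, we find the limit of $\Delta_n/n$.

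Inversion kernels are attractive because their null distribution is the same on every orbit. This property does not cause the loss: for fixed Gaussian means, we obtain it at bounded cost.

### 1.2 Technical contributions

The loss is a mutual information between ranks and orbit, which we compare to the cost of matching the sample to $n$ target points. Under a fixed alternative, the ranked labels reveal something about the sample, so the targets are correlated with it. Matching theorems for independent targets then do not apply. We prove that $O(\log n)$ nats of side information do not lower the sharp planar matching constant. For the upper bound, we solve a matching problem with an unbounded Kullback–Leibler cost whose metric degenerates at infinity.

### 1.3 Related literature

The statistic $L$ goes back to Lehmann and Stein [1949]. Inversion kernels are treated by Kallenberg [2017] and were brought to testing by Chiu and Bloem-Reddy [2023]. Lardy and Pérez-Ortiz [2024] show that a sequential rank martingale is a full-data likelihood ratio when ranks and orbit are independent under the alternative. They note that this can fail otherwise.

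Hájek [1974] proves that univariate ranks attain the best Bahadur slope in the two-sample problem. For optimal transport ranks, Deb et al. [2021] and Hallin et al. [2020] establish first-order efficiency properties against local alternatives. Ghosh et al. [2026] exhibit a loss of power for particular transport rank tests in high dimension. These results concern specific ranks. Ours cover all ranks under fixed alternatives, and identify a term that first-order theory does not see.

The planar matching rate is due to Ajtai et al. [1984]. Its constant was predicted by Caracciolo et al. [2014] and proved by Ambrosio et al. [2019, 2022]. We borrow their Poisson-equation test function; our addition is to center it conditionally on the side information. The single-letter argument behind Theorem 4 is in the tradition of Ahlswede and Csiszár [1986].

### 1.4 Notation and underlying assumptions

Under the alternative, the pairs $(X_t,Y_t)$ are i.i.d. with $\mathbb P(Y_t=c)=\alpha_c>0$, and $X_t\sim P_c$ given $Y_t=c$. The laws $P_1,\dots,P_k$ are non-atomic and mutually absolutely continuous on a standard Borel space. We write $\mu=\sum_c\alpha_cP_c$, and $p(x)$ for the vector of conditional label probabilities given $X_t=x$.

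The unordered sample, which identifies the orbit, is $O$. The vector of group sizes is $S$. Entropy and mutual information are $H$ and $I$, and we often use $H(S)\le k\log(n+1)$. Constants $C$ may change between lines and do not depend on $n$ or the selector. Appendix A lists the results we cite, and Appendix B contains the proofs.

## 2 The loss of an inversion kernel

For each allocation, a selector measurably lists $O$ as $Z=(Z_1,\dots,Z_n)$. The ranks $R$ are defined by $X_t=Z_{R_t}$, and $V_j$ denotes the label of the unit with rank $j$. The two likelihood ratios are

$$L=n!\,\mathbb P(R\mid O,Y^n),\qquad L^{\rm rank}=n!\,\mathbb P(R\mid Y^n).$$

The loss of the selector is thus $\Lambda=I(R;O\mid Y^n)$.

**Lemma 1.** *In the definition of $\Delta_n$, it suffices to use selectors that depend on $Y^n$ only through $S$. For these, $R$ is uniform and independent of $(Z,V)$, and*

$$\Lambda=H(Y^n\mid S,R)-H(Y^n\mid S,X^n),\qquad I(R,Y^n;O)\le\Lambda+H(S).\tag{1}$$

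*Moreover, for any probability vectors $a_1,\dots,a_n$ chosen independently of the data,*

$$\Delta_n\le\mathbb E\min_{\sigma}\sum_t \mathrm{KL}\big(p(X_t)\,\|\,a_{\sigma(t)}\big),\tag{2}$$

*where $\sigma$ ranges over permutations.*

We only consider such selectors from here on. To obtain a converse to (2), let $\Phi(x)=2\sqrt{p(x)}\in\mathbb R^k$. For a compact set $\mathcal K\subset\mathbb R^k$ and $\delta>0$, define

$$\ell(y,b)=\min(|y-b|,\delta)^2\,\mathbb I\{y\in\mathcal K\text{ or }b\in\mathcal K\}.$$

**Lemma 2.** *Fix the alternative, a compact $\mathcal K\subset(0,\infty)^k$ and $\varepsilon>0$. There are $\delta>0$ and $C$ such that every selector admits points $b_1,\dots,b_n$, functions of $(R,Y^n)$, with*

$$\mathbb E\sum_t\ell(\Phi(X_t),b_t)\le(2+\varepsilon)\Lambda+C .$$

## 3 A fixed number of groups

### 3.1 The least possible loss

In the *Gaussian model*, $P_c=\mathcal N(m_c,I_d)$ and the means affinely span $\mathbb R^d$. Here

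$$p_c(x)\propto\alpha_c\exp(m_c'x-|m_c|^2/2).$$

The map $\Phi$ is a smooth embedding, as $x$ can be recovered from the log ratios of $p(x)$. It induces the Fisher–Rao metric $g(x)=\operatorname{Cov}(m_{Y_1}\mid X_1=x)$.

**Theorem 1.** *Fix a Gaussian model.*

*(i) If $d=2$, then $A=\int\sqrt{\det g(x)}\,dx$ is finite and $\Delta_n/\log n\to A/(8\pi)$.*

*(ii) If $d\ge3$, then $\Delta_n/n^{1-2/d}$ is bounded away from $0$ and $\infty$ for large $n$.*

**Example 1** (Three groups)**.** If $k=3$ and $d=2$, then $p$ maps onto the open simplex. The image of $\Phi$ is an octant of the sphere of radius 2, so $A=2\pi$ and the limit is $1/4$.

The lower bound in this example does not require Gaussianity.

**Theorem 2.** *Let $k=3$. Suppose that, under $P_1$, the pair $(\log dP_2/dP_1,\log dP_3/dP_1)$ has a continuous, strictly positive density on $\mathbb R^2$. Then $\liminf\Delta_n/\log n\ge1/4$.*

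**Remark 1.** We do not identify a constant in Theorem 1(ii). Our bounds also do not cover conformal martingales whose score changes as data arrive, since these need not be functions of one inversion kernel.

### 3.2 Matching with side information

Both logarithmic lower bounds rest on the following result.

**Theorem 3.** *Let $X_1,\dots,X_n$ be i.i.d. with a continuous, strictly positive density on $\mathbb R^2$. Let $\Phi:\mathbb R^2\to\mathbb R^k$ be any smooth embedding, $B$ a closed square, $\mathcal K$ a compact neighbourhood of $\Phi(B)$, and $\delta>0$. If $b_1,\dots,b_n$ are functions of a random variable $W$ with $I(W;O)=O(\log n)$, then*

$$\mathbb E\min_\sigma\sum_t\ell(\Phi(X_t),b_{\sigma(t)})\ge\Big(\frac{\operatorname{area}\Phi(B)}{4\pi}-o(1)\Big)\log n .$$

### 3.3 Orbit independence has bounded cost

Let $U$ be the randomized permutation p-value with test statistic $L$. Under $H_0$ it is uniform on $[0,1]$ on every orbit [Koning, 2024, Theorem 1].

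**Proposition 1.** *In every fixed Gaussian model with $d\ge1$, there are e-values $e_n(U)$ with $\mathbb E\log e_n(U)\ge\mathbb E\log L-C$.*

## 4 A growing number of groups

Fix $\theta>0$. Put $w(x)=e^{\theta x-\theta^2/2}$ and $\kappa(w,v)=w\log(w/v)-w+v$. For $G\sim\mathcal N(0,1)$, define the distortion-rate function

$$\mathcal D(\rho)=\inf\{\mathbb E\,\kappa(w(G),v): I(G;v)\le\rho\},$$

where $v$ ranges over positive random variables. Its endpoints are $\mathcal D(0)=\theta^2/2$ and $\mathcal D(\infty)=0$.

**Theorem 4.** *Let $\alpha_c=1/k$ and $P_c=\mathcal N(\theta e_c,I_k)$, where $e_c$ is the $c$th basis vector. Suppose $k\to\infty$, $k\log n=o(n)$ and $(\log n)/k\to\rho\in[0,\infty]$. Then*

$$n^{-1}\mathbb E\log L\to\theta^2/2,\qquad \Delta_n/n\to\mathcal D(\rho).$$

In this model, the best ranks keep all first-order evidence if $k=o(\log n)$, and none if $k/\log n\to\infty$.

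## References

R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Trans. Inform. Theory*, 32, 1986.

M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields*, 173, 2019.

L. Ambrosio, M. Goldman and D. Trevisan. On the quadratic random matching problem in two-dimensional domains. *Electron. J. Probab.*, 27, 2022.

J.-B. Bardet, N. Gozlan, F. Malrieu and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli*, 24, 2018.

T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.

S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. *Phys. Rev. E*, 90, 2014.

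K. Chiu and B. Bloem-Reddy. Non-parametric hypothesis tests for distributional group symmetry. arXiv:2307.15834, 2023.

N. Deb, B. Bhattacharya and B. Sen. Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986, 2021.

A. Ghosh, V. Sherkar, B. Banerjee and A. K. Ghosh. High-dimensional two-sample testing: from optimal transport to optimal derangements. arXiv:2610.38519, 2026.

M. Goldman, M. Huesmann and F. Otto. Quantitative linearization results for the Monge–Ampère equation. *Comm. Pure Appl. Math.*, 74, 2021.

J. Hájek. Asymptotic sufficiency of the vector of ranks in the Bahadur sense. *Ann. Statist.*, 2, 1974.

M. Hallin, D. Hlubinka and Š. Hudecová. Fully distribution-free center-outward rank tests for multiple-output regression and MANOVA. arXiv:2007.15496, 2020.

O. Kallenberg. *Random Measures, Theory and Applications*. Springer, 2017.

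N. W. Koning. Post-hoc and anytime valid inference for exchangeability and group invariance. arXiv:2310.01153, version of March 2024.

T. Lardy and M. F. Pérez-Ortiz. Anytime-valid tests of group invariance through conformal prediction. arXiv:2401.15461, 2024.

M. Ledoux and J.-X. Zhu. On optimal matching of Gaussian samples III. arXiv:1911.07579, 2019.

E. L. Lehmann and C. Stein. On the theory of some non-parametric hypotheses. *Ann. Math. Statist.*, 20, 1949.

B. A. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 6, 1961.

## A Results from the literature

Let $\mathcal W$ be the quadratic Wasserstein distance, Euclidean unless stated otherwise. Put $M_N(\lambda)=N\,\mathbb E\mathcal W^2(\lambda_N,\lambda)$, where $\lambda_N$ is the empirical law of $N$ draws from $\lambda$.

**(F1)** If $\lambda$ has a Hölder density bounded away from $0$ and $\infty$ on a bounded connected Lipschitz domain $\Omega\subset\mathbb R^2$, then $M_N(\lambda)/\log N\to|\Omega|/(4\pi)$ [Ambrosio et al., 2022, Theorem 1.1].

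**(F2)** For $\lambda=\mathcal N(0,I_d)$, we have $M_N\le C\log^2(N+1)$ if $d=2$, and $M_N\le CN^{1-2/d}$ if $d\ge3$ [Ledoux and Zhu, 2019, (1.5) and Theorem 1].

**(F3)** A finite mixture $\mu$ of laws $\mathcal N(m_c,I_d)$ satisfies $\mathcal W^2(\nu,\mu)\le C\,\mathrm{KL}(\nu\|\mu)$ for all $\nu$ [Bardet et al., 2018, Theorem 1.4].

**(F4)** A standard Gaussian conditioned on a convex set of positive measure is a 1-Lipschitz image of the standard Gaussian [Caffarelli, 2000].

**(F5)** Suppose $N$ independent variables each give mass at most $q<1$ to every unit interval. Then their sum gives mass at most $C_q(1+N)^{-1/2}$ to every unit interval [Rogozin, 1961].

**(F6)** Suppose an i.i.d. source has finite mean distortion to some fixed letter. For each $\rho>0$, there are block codes of length $k$ with at most $e^{k\rho}$ words whose mean distortion per letter is at most the distortion-rate function at $\rho$, plus $o(1)$ [Berger, 1971, Chapter 7].

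We use (F3) as follows. Let $\mu=\sum_{i\le J}w_i\lambda_i$ be any finite mixture representation, and let $(N_i)$ be multinomial with parameters $n$ and $(w_i)$. Data processing and $\mathrm{KL}\le\chi^2$ give

$$n\,\mathbb E\mathcal W^2\Big(\sum_i\tfrac{N_i}{n}\lambda_i,\mu\Big)\le CJ.\tag{3}$$

## B Omitted proofs

### B.1 Proof of Lemma 1

Permuting an allocation permutes $R$ and preserves $O$. The conditional loss of a given ordering rule therefore depends only on the group sizes. Among the rules that a selector uses for allocations with the same sizes, we may always use the best.

Now $(Z,V)$ is a symmetric function of the exchangeable pairs, so $R$ is uniform and independent of it. The pairs $(R,Y^n)$ and $(R,V)$ determine each other, and $Y^n$ is independent of $O$ given $S$. Hence

$$\Lambda=I(R,Y^n;O)-I(S;O)=I(V;O\mid S).$$

The first equality gives the inequality in (1). The last expression equals $I(V;O\mid S,R)=I(Y^n;X^n\mid S,R)$, which gives the identity in (1).

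For (2), condition on the $a_j$ and rank by a minimizing $\sigma$, breaking ties by a rule that uses only $O$. Given $O$, the $V_j$ are then independent with laws $p(Z_j)$. Thus $\Lambda\le I(V;O)\le\mathbb E\sum_j\mathrm{KL}(p(Z_j)\|a_j)$. □

### B.2 Proof of Lemma 2

Fix a small $\eta>0$. For small enough $\delta$, we claim that all probability vectors $p,\tilde p,q$ satisfy

$$\ell(2\sqrt p,2\sqrt q)\le(2+\eta)\mathrm{KL}(\tilde p\|q)+C\,\mathrm{KL}(\tilde p\|p).\tag{4}$$

Since $4\,\mathrm{KL}(\tilde p\|p)\ge|2\sqrt{\tilde p}-2\sqrt p|^2$, we may assume that this distance is at most $\delta$ and that the indicator in $\ell$ is one. Then one of $2\sqrt{\tilde p}$ and $2\sqrt q$ lies within $\delta$ of $\mathcal K$, and

$$\min(|2\sqrt{\tilde p}-2\sqrt q|,\delta)^2\le(2+\eta/2)\mathrm{KL}(\tilde p\|q).$$

For distances up to $\delta$ this is a Taylor expansion. For larger distances, move the other probability vector linearly towards the one near $\mathcal K$ until the distance is $\delta$. By convexity, this decreases the divergence. The triangle and Young inequalities now give (4).

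Let $q_t$ be the law of $Y_t$ given $(S,R,Y^{t-1})$, and $\tilde p_t$ its law given $(S,X^n,Y^{t-1})$. By (1) and the chain rule, $\Lambda=\sum_t\mathbb E\,\mathrm{KL}(\tilde p_t\|q_t)$. Let $m=\lfloor(1-\eta)n\rfloor$, and let $S'$ count the labels of the last $n-m$ units. Then

$$\sum_{t\le m}\mathbb E\,\mathrm{KL}(\tilde p_t\|p(X_t))=I(Y^m;S\mid X^n)\le H(S)-H(S'\mid X^n).\tag{5}$$

A multinomial with $N$ trials and fixed positive probabilities has entropy $\frac{k-1}2\log(1+N)+O(1)$. Given $X_t$, we may generate $Y_t$ by a uniform draw with probability $k\min_cp_c(X_t)$, and from a residual law otherwise. Condition on which of the last $n-m$ labels are drawn uniformly, say $N'$ of them, and on all other labels. This gives

$$H(S'\mid X^n)\ge\tfrac{k-1}2\mathbb E\log(1+N')-C.$$

As $N'$ is binomial with mean of order $n$, we have $\mathbb E(1+N')^{-1}\le C/n$. By Jensen's inequality, (5) is bounded.

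Set $b_t=2\sqrt{q_t}$ for $t\le m$. By (4), these units have total expected cost at most $(2+\eta)\Lambda+C$. Let $t_0\le m$ be the one with the smallest expected cost. For $t>m$, let $b_t$ be twice the square root of the law of $Y_t$ given $(S,R,Y^{t_0-1})$. Swapping units $t$ and $t_0$ shows that $(X_t,b_t)$ and $(X_{t_0},b_{t_0})$ have the same law. The total cost therefore increases by a factor of at most $n/m$, and we take $\eta$ small. □

### B.3 Proof of Theorem 3

Let $\mu$ be the law of $X_t$, and let $\varphi$ be a $W$-measurable function with $|\varphi|\le1$. The Donsker–Varadhan inequality and $e^\varphi\le1+\varphi+\varphi^2$ give

$$\mathbb E\sum_t\varphi(X_t)\le I(W;O)+n\,\mathbb E\int(\varphi+\varphi^2)\,d\mu.\tag{6}$$

This holds on any sample space.

*Step 1: a test function.* Fix a small $\varepsilon>0$, and let $g$ be the metric induced by $\Phi$. Choose finitely many disjoint parallelograms $D$ inside $B$ that cover all but $\varepsilon$ of its $g$-area. We require that, in affine coordinates $u\in[0,1]^2$ on $D$:

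- the metric lies between $e^{-\varepsilon}s_DI$ and $e^{\varepsilon}s_DI$ for some $s_D>0$;
- the density $r_D$ of $\mu$ with respect to $du$ varies by a factor of at most $e^\varepsilon$.

To obtain them, cut $B$ into small squares, freeze the metric on each, and fill it with much smaller squares of that metric.

Fix a smooth $\chi:(0,1)^2\to[0,1]$ with compact support and $\int\chi\ge1-\varepsilon$. With $M=n^{1/2-\varepsilon}$, put

$$K(u)=\sum_{j\in\mathbb Z^2,\ 0<|j|\le M}\frac{e^{2\pi i j'u}}{4\pi^2|j|^2}.$$

Then $\int K=0$, $\nabla K(0)=0$, $\|K\|_2\le C$, and

$$\|\nabla K\|_2^2=K(0)=\frac{1-2\varepsilon}{4\pi}\log n+O(1).$$

Let $\omega_D=\mathbb I_D/r_D$, so that $\mathbb E[F(u(X_t))\omega_D(X_t)]=\int F\,du$ for bounded $F$. Define

$$\psi_D(u)=\frac1n\sum_tK(u-u(X_t))\,\omega_D(X_t),$$

and let $f=s_D\chi\psi_D$ on each $D$, and $f=0$ elsewhere.

The summands of $\psi_D$ are centered, so only diagonal terms contribute to

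$$\mathbb E\sum_tf(X_t)=K(0)\sum_Ds_D\int\chi.\tag{7}$$

For $|\nabla f(X_t)|_g^2$, condition on $X_t$ and use independence of the other summands. The diagonal terms contribute $O(K(0)^2/n)$ in total. Since $\int K\nabla K=0$, we obtain

$$\mathbb E\sum_t|\nabla f(X_t)|_g^2\le e^{2\varepsilon}K(0)\sum_Ds_D+O(1).\tag{8}$$

Let $\mathcal E$ be the event that $\|\psi_D\|_{C^2}\le n^{-\varepsilon/2}$ for every $D$. Derivatives of $K$ up to order two have supremum and squared $L^2$ norm at most $CM^2$. Those up to order three are bounded by $Cn^2$. Bernstein's inequality on a polynomial-size net gives $\mathbb P(\mathcal E^c)\le n^C\exp(-n^\varepsilon/C)$. Inserting $\mathbb I_{\mathcal E}$ thus changes the expectations in this proof by $o(1)$.

*Step 2: the part that $W$ predicts.* Put $\bar\psi_D=\mathbb E[\psi_D\mathbb I_{\mathcal E}\mid W]$ and $\bar f=\mathbb E[f\mathbb I_{\mathcal E}\mid W]$. Jensen's inequality gives $n\mathbb E\|\bar\psi_D\|_2^2\le C$, and we also have $n\|\mathbb E\bar\psi_D\|_\infty=o(1)$. For a fixed bounded function $a$ supported on $D$, apply (6) to $\sqrt{\log n}\,a\bar\psi_D$. This gives

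$$\mathbb E\sum_t(a\bar\psi_D)(X_t)\le C\sqrt{\log n}.\tag{9}$$

Taking $a=s_D\chi$ shows that $\mathbb E\sum_t\bar f(X_t)\le C\sqrt{\log n}$.

As $\bar\psi_D$ only involves the frequencies of $K$, we have

$$\sum_t(\omega_D\bar\psi_D)(X_t)=n\int\nabla\bar\psi_D\cdot\nabla\psi_D\,du.$$

The right side has expectation $n\mathbb E\|\nabla\bar\psi_D\|_2^2+o(1)$, which is therefore at most $C\sqrt{\log n}$ by (9). Applying (6) to $(\log n)|\nabla\bar f|_g^2$ now gives

$$\mathbb E\sum_t|\nabla\bar f(X_t)|_g^2\le C\sqrt{\log n}.$$

Hence $f^*=f\mathbb I_{\mathcal E}-\bar f$ satisfies (7) as a lower bound, and (8), both up to $o(\log n)$. In addition, $\mathbb E[f^*\mid W]=0$.

*Step 3: duality.* Extend $f^*\circ\Phi^{-1}$ to be constant along normals in a thin tubular neighbourhood of the surface. Multiply by a fixed cutoff in the normal direction that equals one near the surface. The resulting function $F$ on $\mathbb R^k$ is linear in $f^*$ and supported in $\mathcal K$. It satisfies

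$$F\circ\Phi=f^*,\qquad|\nabla F|\circ\Phi=|\nabla f^*|_g,\qquad\|F\|_{C^2}\le\eta_n,$$

for a deterministic sequence $\eta_n\to0$. For large $n$ and all $y,b$,

$$2F(y)-2F(b)\le\ell(y,b)+|\nabla F(y)|^2/(1-\eta_n).$$

Indeed, the left side vanishes if neither point is in $\mathcal K$. Otherwise, use Taylor's theorem and Young's inequality when $|y-b|\le\delta$, and $4\eta_n\le\delta^2$ when $|y-b|>\delta$.

Sum this inequality along the optimal matching. Since $\mathbb E[F(b_t)\mid W]=0$, the expected cost is at least

$$\big(2(1-\varepsilon)-e^{2\varepsilon}\big)K(0)\sum_Ds_D-o(\log n).$$

Finally, $\sum_Ds_D\to\operatorname{area}\Phi(B)$ as $\varepsilon\to0$. □

### B.4 Proof of Theorem 2 and the lower bounds in Theorem 1

Let $d=2$ and fix a square $B$. Selectors with $\Lambda>\operatorname{area}\Phi(B)\log n$ need no argument. For the others, $W=(R,Y^n)$ has $I(W;O)=O(\log n)$ by (1). Lemma 2 and Theorem 3 give

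$$(2+\varepsilon)\Lambda\ge\big(\operatorname{area}\Phi(B)/(4\pi)-o(1)\big)\log n.$$

Let $\varepsilon\to0$ and let $B$ increase to $\mathbb R^2$.

For Theorem 2, apply the same argument to the pairs $\xi_t$ of log likelihood ratios. They have a continuous positive density under $\mu$, and their unordered sample is a function of $O$. The label probabilities are proportional to $(\alpha_1,\alpha_2e^{\xi_{t1}},\alpha_3e^{\xi_{t2}})$, so the surface is again the octant of area $2\pi$.

For $d\ge3$, let $B$ be the unit ball, and apply Lemma 2 with $\mathcal K=\Phi(B)$ and $\varepsilon=1$. Put

$$B_W=\{x\in B:\min_t|\Phi(x)-b_t|\le r\}.$$

The inverse of $\Phi$ is Lipschitz on $\Phi(B)$, so $\mu(B_W)\le Cnr^d$. Choose $r$ to be a small multiple of $n^{-1/d}$, so that $\mu(B_W)\le\mu(B)/4$. By (6) and (1), the expected number of observations in $B_W$ is at most $\Lambda+H(S)+n\mu(B)/2$. For large $n$, every other observation in $B$ costs at least $r^2$. Hence

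$$3\Lambda+C\ge r^2\big(n\mu(B)/2-\Lambda-H(S)\big),$$

which gives $\Lambda\ge n^{1-2/d}/C$. □

### B.5 Two matching lemmas

**Lemma 3.** *Suppose $\vartheta\lambda\le\lambda^0$ and $\vartheta\lambda^0\le\lambda$ for some $\vartheta\in(0,1)$. Then $M_N(\lambda)\le C_\vartheta M_N(\lambda^0)$ for any bounded continuous metric on $\mathbb R^2$.*

*Proof.* Keep each draw from $\lambda$ with probability $\vartheta$, and otherwise redraw from $(\lambda^0-\vartheta\lambda)/(1-\vartheta)$. The new sample has law $\lambda^0$, so convexity gives

$$N\,\mathbb E\mathcal W^2(\lambda^0+\vartheta(\lambda_N-\lambda),\lambda^0)\le M_N(\lambda^0).$$

Multiply both measures by $\vartheta$ and add $\lambda-\vartheta\lambda^0$ to each. The same bound follows for the pair $\tilde\lambda=\lambda+\vartheta^2(\lambda_N-\lambda)$ and $\lambda$. Also, $\mathcal W(\lambda_N,\tilde\lambda)\le\sqrt{1-\vartheta^2}\,\mathcal W(\lambda_N,\lambda)$. This term can be absorbed in the triangle inequality, a device used by Goldman et al. [2021]. □

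**Lemma 4.** *Use the squared distance $a^2(s-\tilde s)^2+b^2(t-\tilde t)^2$, with $0<b\le a$. Then*

$$M_N(\lambda)\le C\big(a^2+ab\log^j(N+1)\big),$$

*with $j=1$ for $\lambda=\mathrm{Unif}[0,1]^2$ and $j=2$ for $\lambda=\mathrm{Unif}[0,1]\otimes\mathcal N(0,1)$.*

*Proof.* Cut the $s$-range into $\lceil a/b\rceil$ equal columns. After rescaling a column to unit width, the cost inside it is at most $b^2$ times the Euclidean cost. Each column thus contributes at most $Cb^2\log^j(N+1)$, by (F1) or (F2). For (F2), note that the uniform law is a Lipschitz image of the normal law.

It remains to transport the histogram of column weights, with distribution function $F$, to the uniform law. This costs $Na^2\,\mathbb E\int_0^1(F(s)-s)^2ds\le a^2$. □

### B.6 Proof of the upper bounds in Theorem 1

Write $c(x,\tilde x)=\mathrm{KL}(p(x)\|p(\tilde x))$. This is a Bregman divergence with bounded Hessian $g$, so $c\le C|x-\tilde x|^2$. We use (2) with $a_j=p(\tilde X_j)$, for points $\tilde X_j$ independent of the data. By Birkhoff's theorem, it suffices to bound $\mathbb E\int c$ under some coupling of $\sum_t\delta_{X_t}$ and $\sum_j\delta_{\tilde X_j}$.

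For $d\ge3$, let $\tilde X^n$ be an independent copy of $X^n$. Applying (F2) within each group and (3) to the group sizes gives $M_n(\mu)\le Cn^{1-2/d}$. The triangle inequality finishes this case. From now on, $d=2$.

*Step 1: the cost and the metric.* Let $h(x,\tilde x)=|\Phi(x)-\Phi(\tilde x)|$. This is a bounded metric with $h\le C|x-\tilde x|$. On a convex set where $g$ is at most a constant matrix, $h$ is at most the distance that this matrix defines.

The functions $\log p_c$ are Lipschitz, and $ze^z-e^z+1\le2(1+C|z|)(e^{z/2}-1)^2$ for all real $z$. Consequently,

$$c(x,\tilde x)\le\tfrac12(1+C|x-\tilde x|)\,h(x,\tilde x)^2.\tag{10}$$

Next, $g=\sum_{i<j}p_ip_j(m_i-m_j)(m_i-m_j)'$, which gives $g(\tilde x)\le e^{C|x-\tilde x|}g(x)$. Moreover, $p_ip_j\le Ce^{-|(m_i-m_j)'x|}$.

Let $\mathcal U$ contain one unit vector for each line spanned by a nonzero difference $m_i-m_j$. Call $u\in\mathcal U$ *active* at $x$ if it minimizes $|u'x|$. Every other $v\in\mathcal U$ then has $|v'x|\ge|x|/C$. So, for some $\beta>0$ and any active $u$,

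$$g(x)\le C(uu'+e^{-2\beta|x|}I),\qquad g(x)\le Ce^{-2\beta|u'x|}I.\tag{11}$$

In particular, $\sqrt{\det g(x)}\le Ce^{-\beta|x|}$ and $A<\infty$.

*Step 2: a cover.* Fix large integers $T_0$ and $1/\delta$. Put $B=[-T_0,T_0]^2$ and $T=\lceil(\log\log n)^2\rceil$. Choose $C_1\ge1$ so that each $u\in\mathcal U$ is active throughout its two *arms*, $\{|u'x|\le T,\ |(u^\perp)'x|\ge C_1T\}$. The following convex cells cover the plane:

- (a) The squares of side $\delta$ that tile $B$. Those not touching $\partial B$ are called *inner*.
- (b) For each $u$, those squares of side $1/T$ in a grid aligned with $u$ that contain a point $x_D\notin B$ at which $u$ is active and $|x_D|\le(C_1+1)T$.
- (c) The arms, cut lengthwise into half-strips of width $1/T$.
- (d) The components of $\{x:|u'x|>T\text{ for all }u\in\mathcal U\}$.

There are $O(T^4)$ cells, with bounded overlap. Divide the density of $\mu$ at each point equally among the cells containing it. In types (c) and (d), split it further into its $k$ Gaussian components. This writes $\mu=\sum_iw_i\lambda_i$ with $O(T^4)$ pieces.

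We bound $\max_{N\le n}M_N(\lambda_i)$ for the metric $h$, using Lemma 3 to remove bounded factors in the densities.

- For large $n$, inner squares meet other cells only in null sets. After a linear change of variables, (F1) bounds their total by $(e^{C\delta}A/(4\pi)+o(1))\log n$.
- The other squares of type (a) contribute at most $C_{T_0}\delta\log n$ in total.
- On a cell of type (b), the density varies by a bounded factor, since the log density of $\mu$ has gradient $O(T)$. Lemma 4 and (11) give the bound $CT^{-2}(1+e^{-\beta|x_D|}\log n)$. The total is at most $CT^2+Ce^{-\beta T_0/2}\log n$, with $C$ independent of $T_0$.
- A piece of type (c) is comparable to a uniform law times a normal law conditioned on a half-line. By (F4), Lemma 4 and (11), its bound is $C(T^{-2}+e^{-\beta T}\log^2n)$. The total is $O(1)$.
- A piece of type (d) has bound $Ce^{-2\beta T}\log^2n=o(1)$, by (F4), (F2) and (11).

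Thus the pieces other than inner squares contribute at most $(\tau+o(1))\log n$, where $\tau=C_{T_0}\delta+Ce^{-\beta T_0/2}$. Call a cell *far* if it lies in $\{|x|\ge T/2\}$. The same bounds show that far cells contribute $O(T^2)$ in total.

*Step 3: the coupling.* Attach a piece index to each $X_t$ according to the mixture $\sum_iw_i\lambda_i$, and let $N_i$ be the counts. Take an independent copy $\tilde X^n$, with counts $\tilde N_i$.

In each inner square, replace the points of the copy by $\tilde N_i$ regularly placed points, whose transport to $\tilde N_i\lambda_i$ has bounded total squared cost. Such points exist because $\lambda_i$ is a Lipschitz image of the uniform law on a square, and a square can be cut into $N$ parts of equal area and diameter $O(N^{-1/2})$.

Now glue three couplings of mass $n$:

1. Couple the data to $\sum_iN_i\lambda_i$, optimally for $h$ within each piece.
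2. Couple $\sum_iN_i\lambda_i$ to $\sum_i\tilde N_i\lambda_i$, optimally for the Euclidean distance.
3. Couple $\sum_i\tilde N_i\lambda_i$ to the points $\tilde X_j$, optimally for $h$ within each piece.

This gives a measure on quadruples $(x,y,\tilde y,\tilde x)$, where $x,y$ share a cell and $\tilde y,\tilde x$ share a cell. Step 2 and (3) give

$$\mathbb E\!\int h(x,y)^2\le\Big(\frac{e^{C\delta}A}{4\pi}+\tau+o(1)\Big)\log n,$$

$$\mathbb E\!\int|y-\tilde y|^2=O(T^4),\qquad \mathbb E\!\int h(\tilde y,\tilde x)^2\le(\tau+o(1))\log n.$$

Call a quadruple *good* if both cells are bounded and $|y-\tilde y|\le\delta$. Then $|x-\tilde x|\le4\delta$, and (10) gives $c\le\frac12(1+C\delta)h^2$.

For any other quadruple, either $|y-\tilde y|>\delta$, so that $h(x,\tilde x)^2\le C|y-\tilde y|^2/\delta^2$, or both cells are far. These quadruples therefore contribute $O(T^4)$ to $\mathbb E\int h(x,\tilde x)^2$. By (10), their contribution to $\mathbb E\int c$ is at most

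$$O(T^4\sqrt{\log n})+Cn\,\mathbb E\big[|X_1|\,\mathbb I\{|X_1|>3\sqrt{\log n}\}\big]=o(\log n).$$

Minkowski's inequality on the good quadruples now gives

$$\limsup\frac{\Delta_n}{\log n}\le\frac{1+C\delta}2\Big(\sqrt{e^{C\delta}A/(4\pi)+\tau}+\sqrt\tau\Big)^2 .$$

Let $\delta\to0$ and then $T_0\to\infty$. □

### B.7 Proof of Proposition 1

Averaging the density over permutations gives

$$\log L=\sum_t\log\frac{p_{Y_t}(X_t)}{\alpha_{Y_t}}-\log\frac{\mathbb P(S\mid X^n)}{\mathbb P(S)}.\tag{12}$$

The summands are i.i.d. with mean $\iota=I(X_1;Y_1)$ and finite variance. The last term has absolute mean at most $2H(S)$. Hence $\mathbb E|\log L-n\iota|\le C\sqrt n$.

Let $\omega$ be the largest probability, given $(O,Y^n)$, that $\log L$ falls in a unit interval. We claim that $\mathbb E\omega\le C/\sqrt n$. Choose groups $i,j$ with $m_i\ne m_j$, and form $\min(S_i,S_j)$ disjoint pairs with one unit from each. Condition further on the unordered outcomes of each pair and on all unpaired outcomes.

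The orientations of the pairs are then independent. Swapping the pair $(s,t)$ changes $\log L$ by $\pm(m_i-m_j)'(X_s-X_t)$, which is also the log odds of the swap. Before conditioning on the outcomes, its absolute value lies in $[2,3]$ with a fixed positive probability, independently across pairs. Applying (F5) to these pairs proves the claim.

A permutation of the data with likelihood ratio $L'$ has conditional probability $L'/n!$. Grouping the permutations with $L'\ge L$ by the integer part of $\log(L'/L)$ gives

$$U\le\frac\omega L\sum_{j\ge0}e^{-j}\le\frac{2\omega}L.$$

Put $\phi(s)=s-|s-n\iota|/\sqrt n-\log(2\sqrt n)$ and $e_n(u)=\exp\phi(-\log u)$. Then $\int_0^1e_n\le1$, so $e_n(U)$ is an e-value. As $\phi$ is nondecreasing,

$$\mathbb E\log e_n(U)\ge\mathbb E\log L+(1-n^{-1/2})\,\mathbb E\log(1/\omega)-\tfrac12\log n-C.$$

Jensen's inequality gives $\mathbb E\log(1/\omega)\ge\frac12\log n-C$. □

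### B.8 Proof of Theorem 4

The function $\mathcal D$ is convex and nonincreasing, and finite quantization shows that it tends to zero at infinity. It is also continuous at zero. Indeed, if $I(G;v)\to0$, then $\mathbb E[w(G)\mid v]$ is bounded in $L^2$ and tends to 1 in $L^1$ by Pinsker's inequality. This conditional mean is the best reconstruction from $v$, and its distortion tends to $\theta^2/2$.

Let $\gamma=\mathcal N(0,I_k)$. Then $d\mu/d\gamma=\bar w=k^{-1}\sum_cw(x_c)$ and $p_c(x)=w(x_c)/(k\bar w)$. Therefore

$$I(X_1;Y_1)=\theta^2/2-\mathrm{KL}(\mu\|\gamma)=\theta^2/2-O(1/k).$$

Since $H(S)=o(n)$, the first claim follows from (12). This also gives the upper bound on $\Delta_n$ when $\rho=0$.

*Upper bound.* Let $0<\rho'<\rho$. By (F6), there is a map $v:\mathbb R^k\to(0,\infty)^k$ with at most $e^{k\rho'}$ values and

$$\mathbb E_\gamma\,k^{-1}\sum_c\kappa(w(x_c),v_c(x))\le\mathcal D(\rho')+o(1).$$

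Let $\bar v$ be the average of the $v_c$. The integrand equals $\bar w\,\mathrm{KL}(p\,\|\,v/(k\bar v))+\kappa(\bar w,\bar v)$. Hence $I(X_1;Y_1\mid v(X_1))\le\mathcal D(\rho')+o(1)$.

Sort the sample by codeword. The codeword counts have entropy at most $e^{k\rho'}\log(n+1)=o(n)$. Together with $R$, they determine every $v(X_t)$. Thus

$$H(Y^n\mid S,R)\le nH(Y_1\mid v(X_1))+o(n).$$

Also $H(Y^n\mid S,X^n)\ge nH(Y_1\mid X_1)-H(S)$. By (1), $\Lambda/n\le\mathcal D(\rho')+o(1)$, and we let $\rho'\uparrow\rho$.

*Lower bound.* Assume $\rho<\infty$ and take any selector. Let $J$ be an independent uniform unit, and put $(X,Y)=(X_J,Y_J)$ and $\Xi=(J,S,R,Y^{J-1})$. By (1) and the chain rule,

$$\Lambda/n\ge I(X;Y)-I(\Xi;Y),\qquad I(\Xi;Y\mid X)\le H(S)/n=o(1).\tag{13}$$

Independence and symmetry give $I(X_t;V)\le H(V)/n\le\log k$. As $X_t=Z_{R_t}$ and $R$ is independent of $(Z,V)$, we also have $I(X_t;R\mid V)=I(X_t;R_t\mid V)\le\log n$. Hence $I(\Xi;X,Y)\le\log n+2\log k$.

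The vector $G=X-\theta e_Y$ has independent standard normal coordinates. So $k^{-1}\sum_cI(\Xi;G_c)\le\rho+o(1)$. Let $c$ now be an independent uniform coordinate, let $q$ be the law of $Y$ given $\Xi$, and put

$$v=kq_c,\qquad \hat v=\mathbb E[w(G_c)\mid\Xi,c].$$

Then $I(\Xi;Y)=\mathbb E\,v\log v$ and $I(G_c;\hat v)\le\rho+o(1)$. The latter gives

$$\mathbb E\,\hat v\log\hat v=\theta^2/2-\mathbb E\,\kappa(w(G_c),\hat v)\le\theta^2/2-\mathcal D(\rho)+o(1).\tag{14}$$

It remains to replace $\hat v$ by $v$. Let $\tilde p$ be the law of $Y$ given $(X,\Xi)$. Consider the four vectors

$$\tilde p,\qquad p(X),\qquad (w(e_j'X)/k)_j,\qquad (w(G_j)/k)_j.$$

Consecutive vectors have expected $\ell_1$ distance $o(1)$. For the first pair, use (13) and Pinsker's inequality. The second distance equals $|1-\bar w(X)|$. The last pair differs in one coordinate only. Conditioning on $\Xi$ gives $\mathbb E|v-\hat v|\to0$.

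For fixed $a>1$, the function $z\log\min(z,a)$ is uniformly continuous and at most $z\log z$. Therefore

$$\mathbb E\,v\log v\le\mathbb E\,\hat v\log\hat v+\mathbb E\log_+(kq_Y/a)+o(1).$$

To bound the middle term, write

$$\log_+\frac{kq_Y}{a}\le\frac{q_Y}{\sqrt a\,\tilde p_Y}+\log_+\frac{\tilde p_Y}{p_Y(X)}+\frac{kp_Y(X)}{\sqrt a}.$$

The first term has mean at most $a^{-1/2}$. The second has mean $o(1)$, by (13) and Pinsker's inequality. For the third, Jensen's inequality gives $kp_Y(X)\le\exp\{\theta(e_Y'X-k^{-1}\sum_je_j'X)\}$, which has bounded mean.

Let $n\to\infty$ and then $a\to\infty$. By (14), $\limsup I(\Xi;Y)\le\theta^2/2-\mathcal D(\rho)$. By (13), $\liminf\Delta_n/n\ge\mathcal D(\rho)$. □
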